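\documentclass[10pt,reqno]{amsart}
\usepackage{amssymb,amsthm,amsmath,hyperref}
\numberwithin{equation}{section}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{assumptions}[theorem]{Assumptions}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\FF}{\mathbb{F}}
\newcommand{\GG}{\mathbb{G}}
\newcommand{\Gg}{\mathcal{G}}
\newcommand{\Ff}{\mathcal{F}}
\newcommand{\Dd}{\mathcal{D}}
\newcommand{\Ll}{\mathcal{L}}
\newcommand{\Pp}{\mathcal{P}}
\newcommand{\Cc}{\mathcal{C}}
\newcommand{\mm}{\mathsf{m}}
\newcommand{\yy}{\mathsf{y}}
\newcommand{\ra}{\mathsf{a}}
\newcommand{\Lip}{\operatorname{Lip}}

\begin{document}

\title[Uniqueness under endogenous Poissonian noise]{Mean-Field Games with endogenous Poissonian noise: sharp uniqueness criteria for one-dimensional price interactions}
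\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study Mean-Field Games in which all players suffer the same compensated jumps. The jump intensity is a bounded Lipschitz function of the population plus a Hawkes memory term, so the law of the common noise is part of the equilibrium. We ask which noises leave a monotone game with a single equilibrium. We consider one-dimensional games with quadratic control cost, in which the state is charged at a bounded, Lipschitz, nondecreasing function of the population mean. Without memory, all these games are uniquely solvable if and only if the jump kernel is stochastically monotone under translations. For jumps of a fixed size $\gamma>0$, this means that moving the population upwards never lowers the intensity. With such jumps and a memory kernel $\psi$, uniqueness on $[0,T]$ holds for all these games, and for all intensities whose slope under translations lies in $[0,L]$, $L>0$, if and only if $\int_0^T e^{\gamma Ls}\psi(s)\,ds\le 1$. In dimension two or more, with jumps of a fixed size, every intensity that is not translation invariant admits a monotone game with two equilibria.
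\end{abstract}

\maketitle

\section{Introduction}

\emph{Mean-Field Games} (MFGs) were introduced by Lasry \& Lions \cite{LL} and by Huang, Malham\'e \& Caines \cite{HMC} to describe large populations of small rational agents. A basic principle of the theory is that monotone interactions produce at most one equilibrium; see \cite{GM} for a comparison of the available notions of monotonicity. The principle survives the addition of a Brownian common noise \cite{CDL,Ahuja}, and of common jumps arriving at a given rate \cite{Ber}. In all these cases the law of the noise is known before the game is solved.

Motivated by systemic risk, Hern\'andez-Hern\'andez \& Ricalde-Guerrero \cite{HR} proposed a model in which this is no longer so. Their common noise is a compensated marked point process whose intensity depends on the conditional law of the population and, in their linear-quadratic example, on the past jumps as in a Hawkes process \cite{Hawkes}. They characterize equilibria by a maximum principle, with monotonicity imposed for a frozen environment. Two equilibria of such a game may disagree about the likelihood of shocks. The usual uniqueness argument, which adds two optimality inequalities under one probability measure, is then unavailable.

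Some sufficient conditions are known in related models. Neumann \& Seifried \cite{NS} treat finite-state games with a bounded number of shocks whose rate depends on the population, and prove well-posedness on short horizons. Bertucci \& Meynard \cite{BM} let the population enter the drift of a diffusive common factor, and obtain global well-posedness under additional monotonicity assumptions on the coefficients. The global theory of monotone mean-field forward-backward equations with jumps, as in \cite{FG}, takes the jump intensity as given. We are not aware of a necessary and sufficient condition on an endogenous jump noise, or of any uniqueness threshold for its memory.

This leads to the question of the present paper: \emph{which endogenous Poissonian noises can create self-fulfilling equilibria in a game that is otherwise monotone?} We study it for scalar states, a quadratic control cost and an interval of actions. The running and terminal costs of the state are $xF(m)$ and $xG(m)$, where $m$ is the population mean and the \emph{prices} $F,G$ are bounded, Lipschitz and nondecreasing. These games are both Lasry--Lions and displacement monotone. The intensity is a bounded Lipschitz function of the population plus a bounded-kernel memory term.

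One might expect self-excitation to be the source of multiplicity. For jumps of a fixed size $\gamma>0$, the answer is as follows.
\begin{itemize}
\item Without memory, self-excitation is harmless, however strong it is. Self-inhibition, however weak, produces two equilibria in some game.
\item With a memory kernel $\psi$, consider all intensities that increase under translations with slope at most $L>0$. Uniqueness holds throughout this class, for all games of horizon $T$, exactly when $\int_0^Te^{\gamma Ls}\psi(s)\,ds\le1$. As $L\downarrow0$, the left-hand side tends to the branching ratio of $\psi$ on $[0,T]$.
\end{itemize}
Theorem \ref{Thm:Main} proves the first criterion for general marks, where it becomes stochastic monotonicity of the jump kernel, and the second for general positive marks. Uniqueness is obtained among all equilibria, including those with extra common randomness. The counterexamples have time-independent coefficients, a compact action set and two \emph{strong} equilibria.

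The proofs use order in place of an energy identity, and several ingredients are classical. The reduction to the mean is familiar from linear-quadratic games \cite{FT}. Monotone iteration was used for scalar forward-backward equations in \cite{AH} and for submodular MFGs in \cite{DFFN}. Our games are not submodular, but a linear change of the backward variable makes the iteration available. The uniqueness proof combines comparison for scalar forward-backward equations \cite{Wu,MWZZ} with stochastic monotonicity \cite{Daley,Kol} and Poisson embedding \cite{BrM}.

Section \ref{Sec:Not} describes the noise. Section \ref{Sec:Game} defines the game and constructs strong equilibria. Necessary and sufficient conditions for uniqueness are proved in Section \ref{Sec:Cond} and assembled in Section \ref{Sec:Sol}. Section \ref{Sec:Ex} evaluates them in examples, including the noise of \cite{HR}. It also treats convex pairwise interactions and higher dimensions.

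\section{Basic notation and preliminaries}\label{Sec:Not}

Let $\Pp_2$ be the space of probability measures on $\RR$ with finite second moment, with the Wasserstein distance $W_2$. For $\nu\in\Pp_2$ we write $m(\nu)$ for its mean and $\nu+\delta$ for its translate by $\delta$, so that $W_2(\nu,\nu+\delta)=|\delta|$. The supremum norm is denoted by $\|\cdot\|$.

\begin{assumptions}\label{Ass}
A \emph{noise} is a triple $(Q,\lambda,\psi)$ with the following properties.
\begin{enumerate}
\item[(A1)] $Q$ is a probability measure on $\RR\setminus\{0\}$ with finite second moment. Its mean is denoted by $\bar r$.
\item[(A2)] $\lambda:\RR\times\Pp_2\to[0,\Lambda]$ is Borel, for some $\Lambda>0$, and $\lambda(r,\cdot)$ is Lipschitz uniformly in $r$.
\item[(A3)] $\psi:\RR_+\times\RR\to\RR_+$ is bounded and Borel.
\end{enumerate}
\end{assumptions}

\subsubsection*{Histories} A \emph{history} $\omega$ is a finite, chronologically ordered list of shocks $(t_i,r_i)$, where $r_i$ is the size of the shock at time $t_i$. We write $\emptyset$ for the empty history, $|\omega|$ for the number of shocks, $\omega_s$ for the restriction to $[0,s]$, and $\omega\oplus(t,r)$ for $\omega$ with one shock appended. For a horizon $T$, let $\Dd$ be the Borel space of pairs $(t,\omega)$ with $t\in[0,T]$ and all $t_i\le t$. Set
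\[
h(t,\omega):=\sum_{t_i<t}\psi(t-t_i,r_i).
\]
For a marked point process $\eta$, we write $\eta_t$ for its history up to time $t$, $N_t:=|\eta_t|$ and $h_t:=h(t,\eta_t)$. We use two standard facts.
\begin{enumerate}
\item[(P1)] (\cite{Jacod}.) Let $k(s,\omega,dr)$ be a Borel kernel on $\Dd$ with mass at most $\Lambda+\|\psi\||\omega|$. For each $(t,\omega)\in\Dd$ there is exactly one law under which $\eta$ continues $\omega$ after time $t$ with intensity kernel $k(s,\eta_{s-},dr)$, and $N_T$ has finite moments under it. If a point process has this kernel in a larger filtration, these laws are its conditional laws given the past.
\item[(P2)] (\cite[Thm.~II.7.4]{IW}.) Let $n$ be a $\sigma$-finite measure on a standard Borel space $Z$, and let $J_s:Z\to\RR$ be predictable. Suppose that the intensity kernel of $\eta$ is the restriction to $\RR\setminus\{0\}$ of the image of $n$ under $J_s$. Then there is an extension of the filtered space, preserving martingales, with a Poisson measure $\Pi$ of intensity $ds\,n(d\zeta)$ such that the shocks of $\eta$ are the points $(s,J_s(\zeta))$ with $(s,\zeta)\in\Pi$ and $J_s(\zeta)\ne0$.
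\end{enumerate}

\subsubsection*{Admissibility} We adapt the set-up of \cite{HR}.

\begin{definition}
Given $\nu_0\in\Pp_2$, an \emph{admissible set-up} is a probability space carrying:
\begin{enumerate}
\item a filtration $\GG=(\Gg_t)$ satisfying the usual conditions, and a c\`adl\`ag, $\GG$-adapted, $\Pp_2$-valued environment $\mu$;
\item a marked point process $\eta$ with $\GG$-intensity kernel
\begin{equation}\label{Eq:K}
K_t(dr)=\big(\lambda(r,\mu_{t-})+h_t\big)Q(dr);
\end{equation}
\item a variable $X_0$ with law $\nu_0$ and a Brownian motion $W$, such that $X_0$, $W$ and $\Gg_T$ are independent.
\end{enumerate}
We put $\tilde\eta(dt,dr):=\eta(dt,dr)-K_t(dr)dt$, and let $\FF$ be the usual filtration generated by $\GG$, $X_0$ and $W$.
\end{definition}

\section{The Mean-Field Game and its aggregate system}\label{Sec:Game}

A \emph{game} consists of $T>0$, $\nu_0\in\Pp_2$, $\sigma\in\RR$, a non-empty closed interval $A$, and bounded Lipschitz functions $F,G:\RR\to\RR$. A player chooses a square-integrable, $\FF$-progressive, $A$-valued control $\alpha$. Her state and cost are
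\begin{align}
X_t&=X_0+\int_0^t\alpha_s\,ds+\sigma W_t+\int_{(0,t]\times\RR}r\,\tilde\eta(ds,dr),\label{Eq:X}\\
J^\mu(\alpha)&=\EE\Big[\int_0^T\Big\{\tfrac12\alpha_t^2+X_tF(m(\mu_t))\Big\}dt+X_TG(m(\mu_T))\Big].\label{Eq:J}
\end{align}
The game is \emph{monotone} if $F$ and $G$ are nondecreasing. In that case the quantities defining Lasry--Lions and displacement monotonicity of $xF(m(\nu))$ both equal $(F(m)-F(m'))(m-m')\ge0$, where $m,m'$ are the two means. The same holds for $G$.

\begin{definition}
A \emph{Mean-Field Equilibrium} (MFE) is an admissible set-up with a control that minimizes $J^\mu$, for $(\mu,\eta)$ fixed, and satisfies $\mu_t=\Ll(X_t\mid\Gg_t)$ a.s.\ for every $t$. It is \emph{strong} if $\GG$ is generated by $\eta$. Two MFE are \emph{distinct} if they give different laws to $(\mu,\eta)$. The game is \emph{uniquely solvable} if it has a strong MFE and no MFE distinct from it.
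\end{definition}

Put $m_0:=m(\nu_0)$, $M:=\|G\|+T\|F\|$, and
\begin{gather*}
\rho_t:=\Ll(X_0-m_0+\sigma W_t),\qquad \ell(t,x,r):=\lambda(r,\rho_t+x),\\
b(t,x):=-\int r\,\ell(t,x,r)\,Q(dr).
\end{gather*}
The functions $\ell$ and $b$ are bounded and uniformly Lipschitz in $x$. For $|y|\le M$, let $a(y)$ be the point of $A$ closest to $-y$, and extend $a$ by constants outside $[-M,M]$. Then $a$ is bounded, Lipschitz and nonincreasing.

\begin{lemma}\label{Lem:Red}
Through $\mu_t=\rho_t+m_t$ and $\alpha_t=a(Y_t)$, the MFE correspond to the c\`adl\`ag, $\GG$-adapted solutions of
\begin{equation}\label{Eq:S}
\left\{
\begin{aligned}
&m_t=m_0+\int_0^t\big\{a(Y_s)+b(s,m_s)-\bar rh_s\big\}ds+\int_{(0,t]\times\RR}r\,\eta(ds,dr),\\
&Y_t=\EE\Big[G(m_T)+\int_t^TF(m_s)\,ds\ \Big|\ \Gg_t\Big],\\
&\eta\text{ has kernel }\big(\ell(t,m_{t-},r)+h_t\big)Q(dr).
\end{aligned}
\right.
\end{equation}
\end{lemma}

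\begin{proof}
Fix a set-up and define $Y$ from $m_t=m(\mu_t)$. By independence, $\Gg_t$ can be replaced by $\Ff_t$ in the definition of $Y_t$. Fubini's theorem then shows that $J^\mu(\alpha)$ equals $\EE\int_0^T(\frac12\alpha_t^2+\alpha_tY_t)dt$ plus a term independent of $\alpha$. The unique optimal control is therefore $a(Y)$, which is $\GG$-adapted. Under this control, $X_t$ is the sum of $X_0-m_0+\sigma W_t$ and a $\Gg_t$-measurable variable. The consistency condition says that this variable is $m_t$ and that $\mu_t=\rho_t+m_t$.
\end{proof}

We shall need to solve \eqref{Eq:S} with the control prescribed on some histories. A \emph{rule} is a bounded Borel function $\ra(t,\omega,y)$ on $\Dd\times\RR$ that is nonincreasing and uniformly Lipschitz in $y$.

\begin{proposition}\label{Prop:Ex}
For every game and every rule there are Borel functions $\mm,\yy$ on $\Dd$, continuous in $t$, such that $|\yy|\le M$ and, for all $(t,\omega)\in\Dd$,
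\begin{align}
\mm(t,\omega)&=m_0+\sum_ir_i+\int_0^t\big\{\ra(\cdot,\yy)+b(s,\mm)-\bar rh\big\}(s,\omega_s)\,ds,\label{Eq:m}\\
\yy(t,\omega)&=\EE_{t,\omega}\Big[G(\mm(T,\eta_T))+\int_t^TF(\mm(s,\eta_s))\,ds\Big].\label{Eq:y}
\end{align}
Here $\PP_{t,\omega}$ is the law given by (P1) for the kernel $(\ell(s,\mm,r)+h)Q(dr)$. In particular, taking $\ra=a$, every game has a strong MFE.
\end{proposition}

\begin{proof}
We look for a solution of the form $\mm=\mm^0+u$, $\yy=z+p(t)u$. Here $\mm^0$ solves \eqref{Eq:m} with $\ra=0$, and $p\ge0$ is defined by
\[
-\dot p=\Lip(F)+2M\Lip(\lambda)+\Lip(b)\,p,\qquad p(T)=\Lip(G).
\]
For a bounded Borel function $z$ on $\Dd$, let $U[z]$ be the solution $u$ of
\[
u(t,\omega)=\int_0^t\beta(u,z)(s,\omega_s)\,ds,\qquad
\beta(u,z):=b(t,\mm^0+u)-b(t,\mm^0)+\ra(\cdot,z+pu).
\]
Along each history this is a scalar Lipschitz ODE. Hence $U[z]$ is bounded uniformly in $z$, and it is unchanged when a shock is appended at the current time. By ODE comparison, $z\le z'$ implies $U[z]\ge U[z']$.

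Let $\chi$ be the projection onto $[-2M,2M]$, write $\Delta_rz(t,\omega):=z(t,\omega\oplus(t,r))-z(t,\omega)$, and put
\begin{align*}
\Phi(u,z)&:=F(\mm^0+u)+\dot p\,u+p\,\beta(u,z)+\int\ell(t,\mm^0+u,r)\,\chi(\Delta_rz)\,Q(dr),\\
\Psi(u)&:=G(\mm^0+u)-p(T)u.
\end{align*}
By the choice of $p$, and since $\ra$ is nonincreasing, both $\Phi$ and $\Psi$ are nonincreasing in $u$. With $c:=\Lambda+\|p\|\Lip(\ra)$, the map $z\mapsto\Phi(u,z)+cz$ preserves the pointwise order. Moreover, $|\Psi(U[z])|\le C_1$ and $|\Phi(U[z],z)|\le C_2$, with constants independent of $z$.

For each $\omega$, define $\Gamma z(\cdot,\omega)$ as the solution $w$ of the linear backward ODE
\[
-\partial_tw+(c+h)w=\Phi(U[z],z)+cz+h\int z(t,\omega\oplus(t,r))\,Q(dr),
\]
with $w(T,\omega)=\Psi(U[z])(T,\omega)$. The map $\Gamma$ preserves the order. It also preserves the set $\{|z|\le\bar z\}$, where $\bar z(t):=C_1+C_2(T-t)$. Thus the iterates $\Gamma^n\bar z$ decrease to a bounded Borel function $z$. Gronwall's inequality and dominated convergence give $U[\Gamma^n\bar z]\to U[z]$ pointwise, and then $\Gamma z=z$.

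With $u=U[z]$, equation \eqref{Eq:m} holds. Since $\Delta_r\yy=\Delta_rz$, we also have
\[
-\partial_t\yy=F(\mm)+\int\big(\vartheta\,\ell(t,\mm,r)+h\big)\Delta_r\yy\,Q(dr),\qquad \yy(T,\cdot)=G(\mm(T,\cdot)).
\]
Here $\vartheta:=\chi(\Delta_r\yy)/\Delta_r\yy\in[0,1]$, with $0/0:=1$. As $\yy$ is bounded, It\^o's formula gives \eqref{Eq:y} under the law with kernel $(\vartheta\ell+h)Q$. Consequently $|\yy|\le M$. Therefore $\vartheta\equiv1$, and \eqref{Eq:y} holds as stated.

For $\ra=a$, the processes $\mm(t,\eta_t)$ and $\yy(t,\eta_t)$ solve \eqref{Eq:S} under $\PP_{0,\emptyset}$, in the filtration of $\eta$.
\end{proof}

\section{Monotonicity of the common noise}\label{Sec:Cond}

\subsection{Definitions and assumptions}

Write $K^\nu(dr):=\lambda(r,\nu)Q(dr)$.

\begin{definition}
The noise is \emph{stochastically monotone} if, for all $\nu\in\Pp_2$ and $0<\delta<x$,
\begin{equation}\label{Eq:M}\tag{M}
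\begin{aligned}
K^\nu\big((x,\infty)\big)&\le K^{\nu+\delta}\big((x-\delta,\infty)\big),\\
K^\nu\big((-\infty,-x)\big)&\le K^{\nu-\delta}\big((-\infty,-x+\delta)\big).
\end{aligned}
\end{equation}
\end{definition}

In words, moving the population towards a level does not reduce the rate at which it jumps over that level.

The second condition concerns memory. Suppose that $Q$ is carried by $(0,\infty)$. For $L>0$, let $\Cc_L$ be the class of functions $\lambda$ that satisfy (A2), do not depend on $r$, and obey
\[
0\le\lambda(\nu+\delta)-\lambda(\nu)\le L\delta\qquad\text{for all }\nu\in\Pp_2,\ \delta>0 .
\]
Every member of $\Cc_L$ satisfies \eqref{Eq:M}. With $\kappa:=\bar rL$, the condition is
\begin{equation}\label{Eq:H}\tag{H}
\bar r\int_0^Te^{\kappa s}\psi(s,r)\,ds\le r\qquad\text{for $Q$-a.e.\ }r.
\end{equation}

\begin{remark}
A shock raises the mean by $r$. The compensator then pulls it down, at rate $\bar r\psi$ through the memory and at a relative rate of at most $\kappa$ through $\lambda$. Condition \eqref{Eq:H} says that these two effects cannot take back more than the shock.
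\end{remark}

\subsection{Necessary conditions for uniqueness}

Both constructions use $A=[0,\bar a]$ and the following device. For $a_0\in A$ and $\theta\in(0,T]$, apply Proposition \ref{Prop:Ex} to the rule that equals $a_0$ when $\omega=\emptyset$ and $t\le\theta$, and equals $a(y)$ otherwise. Call the result an \emph{$(a_0,\theta)$-candidate}. It yields a strong MFE as soon as $a(\yy(t,\emptyset))=a_0$ for $t\le\theta$. Hence it suffices to verify
\begin{equation}\label{Eq:Two}
\begin{aligned}
\yy(t,\emptyset)&\ge0&&\text{on $[0,T]$, for a $(0,T)$-candidate},\\
\yy(t,\emptyset)&\le-\bar a&&\text{on $[0,\theta]$, for an $(\bar a,\theta)$-candidate}.
\end{aligned}
\end{equation}
The two equilibria obtained in this way are distinct. Indeed, their mean trajectories $\mm(\cdot,\emptyset)$ differ, and in both there is a positive probability of no shock.

\begin{theorem}\label{Thm:NecM}
Suppose that \eqref{Eq:M} fails, and let $\psi$ and $\sigma$ be arbitrary. For every sufficiently small $T$ there is a monotone game, with compact $A$, constant $F$ and smooth $G$, that has two distinct strong MFE.
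\end{theorem}

\begin{proof}
Reflection of the state exchanges the two inequalities in \eqref{Eq:M} and preserves monotone games. We may thus assume that the first one fails at $(\nu,\delta,x)$. Choose a smooth nondecreasing $g:\RR\to[0,1]$ that vanishes on $(-\infty,x]$ and equals $1$ on $[x+\epsilon,\infty)$. For small $\epsilon$, the continuous function
\[
\phi(u):=\int g(u+r)\,K^{\nu+u}(dr),\qquad u\in[0,\delta],
\]
satisfies $\phi(0)>\phi(\delta)$. Let $u_0<\delta$ be its largest maximizer. Replacing $(\nu,\delta,x,g)$ by $(\nu+u_0,\delta-u_0,x-u_0,g(\cdot+u_0))$, we may assume that $\phi<\phi(0)$ on $(0,\delta]$. Set
\begin{equation}\label{Eq:c}
\epsilon_0:=\phi(0)-\max_{[\delta/2,\delta]}\phi>0,\qquad c:=\phi(0)-\epsilon_0/4>0.
\end{equation}
For $k>0$, consider the game
\[
\nu_0=\nu,\qquad A=[0,\delta/T],\qquad F\equiv-kc,\qquad G=k\,g(\cdot-m_0).
\]
Take any candidate, and let $u_s\in[0,\delta]$ be the integral of its control up to time $s$ along the empty history. We claim that, for small $T$,
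\begin{equation}\label{Eq:Exp}
\Big|\frac{\yy(t,\emptyset)}k-\int_t^T\big(\phi(u_s)-c\big)ds\Big|\le C\sqrt T\,(T-t).
\end{equation}
Throughout this proof, $C$ and the constants in $O(\cdot)$ do not depend on $k$, $T$ or the candidate.

Along a history with at most one shock, the compensator moves $\mm$ by $O(T)$. If there is no shock, then $\mm(T,\emptyset)-m_0\le\delta+CT<x$, so $g$ vanishes at the terminal time. Two or more shocks in $(t,T]$ have $\PP_{t,\emptyset}$-probability at most $C(T-t)^2$.

For a history $\omega$ with the single shock $(s,r)$, put $g_\omega:=g(\mm(T,\omega)-m_0)$. We show that
\begin{equation}\label{Eq:One}
|g_\omega-g(u_s+r)|\le CT.
\end{equation}
This is clear if the control along $\omega$ vanishes after time $s$. Otherwise $\yy(s',\omega)<0$ for some $s'\ge s$. With probability at least $1-CT$ no shock follows $s'$, so \eqref{Eq:y} gives $(1-CT)g_\omega<cT$. Since the control is nonnegative, we also have $0\le g(u_s+r)\le g_\omega+CT$. Both terms in \eqref{Eq:One} are then $O(T)$.

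Finally, $W_2(\rho_s+\mm(s,\emptyset),\nu+u_s)\le|\sigma|\sqrt T+CT$. Therefore, under $\PP_{t,\emptyset}$, the histories with exactly one shock have density $\lambda(r,\nu+u_s)+O(\sqrt T)$ with respect to $ds\,Q(dr)$ on $(t,T]\times\RR$. Inserting these estimates in \eqref{Eq:y} proves \eqref{Eq:Exp}.

Take $T$ small enough that also $C\sqrt T\le\epsilon_0/8$. For a $(0,T)$-candidate, $u\equiv0$, and \eqref{Eq:Exp} gives $\yy(t,\emptyset)\ge0$. For a $(\delta/T,T/2)$-candidate, $u_s\ge\delta/2$ when $s\ge T/2$. Thus, for $t\le T/2$,
\[
\frac{\yy(t,\emptyset)}k\le\frac T2\cdot\frac{\epsilon_0}4-\frac T2\cdot\frac{3\epsilon_0}4+\frac{T\epsilon_0}8=-\frac{T\epsilon_0}8 .
\]
Any $k\ge8\delta/(\epsilon_0T^2)$ now yields \eqref{Eq:Two}.
\end{proof}

The next result concerns a given horizon, which need not be small.

\begin{theorem}\label{Thm:NecH}
Let $Q$ be carried by $(0,\infty)$, and suppose that \eqref{Eq:H} fails for given $T,L>0$. Then there are a strictly positive $\lambda\in\Cc_L$ and a monotone game of horizon $T$, with compact $A$, $F=0$ and smooth $G$, that has two distinct strong MFE. The volatility $\sigma$ is arbitrary.
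\end{theorem}

\begin{proof}
There are $\epsilon>0$, $\theta\in(0,T/2)$, $r^*>0$ and a Borel set $E\subset(0,r^*]$ with $Q(E)>0$ such that
\begin{equation}\label{Eq:Over}
\bar r\int_0^{T-2\theta}e^{\kappa v}\psi(v,r)\,dv\ge r+\epsilon\qquad\text{for }r\in E.
\end{equation}
Define, in this order,
\begin{gather*}
d_0:=\tfrac\epsilon4e^{-\kappa T},\qquad \bar a:=\min\{1,d_0\}/T,\qquad c_0:=\tfrac12\bar a\theta e^{-2\kappa\theta},\\
q:=Lc_0\theta\,Q(E)\exp\big(-T\{1+L(r^*+1)+\|\psi\|\}\big).
\end{gather*}
Choose $\lambda_0\in(0,1]$ with $\bar r\lambda_0T\le\min\{c_0,d_0\}$ and $\lambda_0T\le q/2$, and set
\[
\lambda(\nu):=\lambda_0+L\min\{m(\nu)^+,r^*+1\}.
\]
Let $g$ be smooth and nondecreasing, equal to $-1$ on $(-\infty,-2d_0]$ and to $0$ on $[-d_0,\infty)$. Take any $\nu_0$ with $m_0=0$, and let
\[
A=[0,\bar a],\qquad F=0,\qquad G=k\,(g+q/2),\qquad k:=2\bar a/q.
\]

For a $(0,T)$-candidate, $\mm(t,\emptyset)=-\bar r\lambda_0t\ge-d_0$. So $g(\mm(T,\eta_T))$ vanishes unless there is a shock, and a shock has probability at most $\lambda_0T\le q/2$. Hence $\yy(t,\emptyset)\ge0$.

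Now take an $(\bar a,\theta)$-candidate. Along the empty history, $\mm\le\bar aT\le1$ and
\[
\partial_t\mm\ge\bar a\mathbf 1_{[0,\theta]}-\bar r\lambda_0-\kappa\mm^+ .
\]
Let $n$ solve $\dot n=\bar a\mathbf 1_{[0,\theta]}-\kappa n$ with $n_0=0$. By comparison, $\mm(t,\emptyset)\ge n_t-\bar r\lambda_0t$, which is at least $c_0$ on $[\theta,2\theta]$. Consider the event that there is exactly one shock $(s,r)$, and that $s\in(\theta,2\theta]$ and $r\in E$. For every $t\le\theta$, it has $\PP_{t,\emptyset}$-probability at least $q$.

Along such a history $\omega$ we have $\mm\le r^*+1$. After time $s$, therefore,
\[
\partial_t\mm\le\bar a-\kappa\mm-\bar r\psi(t-s,r).
\]
Integrating and using \eqref{Eq:Over}, we obtain
\[
e^{\kappa(T-s)}\mm(T,\omega)\le(\bar aT+r)+\bar aTe^{\kappa T}-(r+\epsilon)\le-\epsilon/2 .
\]
Thus $\mm(T,\omega)\le-2d_0$. Since $g\le0$ everywhere, $\yy(t,\emptyset)\le k(-q+q/2)=-\bar a$ for $t\le\theta$. This proves \eqref{Eq:Two}.
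\end{proof}

\subsection{Sufficient conditions for uniqueness}

We consider two cases:
\begin{enumerate}
\item[(I)] $\psi=0$ and \eqref{Eq:M} holds;
\item[(II)] $Q$ is carried by $(0,\infty)$, $\lambda\in\Cc_L$ and \eqref{Eq:H} holds.
\end{enumerate}
In each case we write the kernel as the image of a fixed measure $n$ under a map $J$, as in (P2).

In case (I), $n$ is $2\Lambda$ times Lebesgue measure on $(0,1)$, and $J(s,x,\cdot)$ is the quantile function of the probability measure
\[
\frac{\ell(s,x,r)}{2\Lambda}Q(dr)+\Big(1-\int\frac{\ell(s,x,r')}{2\Lambda}Q(dr')\Big)\delta_0(dr).
\]
In case (II), $n=Q(dr)\,dv$ on $(0,\infty)^2$ and $J=r\mathbf 1_{\{v\le\ell(s,x)+h_s\}}$. In both cases, $J$ is evaluated at $x=m_{s-}$.

\begin{lemma}\label{Lem:Order}
Assume (I) or (II). Let $(m^i,Y^i,\eta^i)$, $i=1,2$, satisfy the forward equation of \eqref{Eq:S} on $[t,T]$. Suppose that $\eta^1_t=\eta^2_t$, and that all later shocks are generated through $J$ by the same Poisson measure $\Pi$. Almost surely, the following holds for every $\tau\in[t,T]$: if $m^1_t\le m^2_t$ and $a(Y^1)\le a(Y^2)$ on $[t,\tau)$, then $m^1\le m^2$ on $[t,\tau]$.
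\end{lemma}

\begin{proof}
Put $D:=m^2-m^1$.

\emph{Case (I).} Fix $s$ and $x<x'$. Regard $V:=x+J(s,x,\cdot)$ and $V':=x'+J(s,x',\cdot)$ as random variables on $(0,1)$, and let $c$ be a level.
\begin{itemize}
\item If $c>x'$, the first inequality in \eqref{Eq:M} gives $\PP[V>c]\le\PP[V'>c]$.
\item If $c<x$, the second gives $\PP[V'<c]\le\PP[V<c]$.
\item If $x<c<x'$, then $\PP[V>c]\le\frac12\le\PP[V'>c]$.
\end{itemize}
Hence $V'$ dominates $V$ stochastically. As both are quantile functions, $V\le V'$ pointwise. The atoms of $\Pi$ therefore preserve the inequality $D\ge0$. Between atoms, $\dot D\ge-\Lip(b)|D|$, which preserves it too.

\emph{Case (II).} Call a shock \emph{extra} if it belongs to $\eta^2$ but not to $\eta^1$, and define
\[
R_s:=\sum_{\text{extra }(t_i,r_i),\ t_i\le s}e^{-\kappa(s-t_i)}\Big(r_i-\bar r\int_0^{s-t_i}e^{\kappa v}\psi(v,r_i)\,dv\Big).
\]
By \eqref{Eq:H}, $R\ge0$. We show by induction over the finitely many shock times that, up to time $\tau$, we have $D\ge R$ and every shock of $\eta^1$ is a shock of $\eta^2$. Both properties hold at time $t$.

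If they hold at the last shock time, then until the next one $h^2-h^1\ge0$ is the sum of the memory terms of the extra shocks. Moreover,
\[
\dot R=-\kappa R-\bar r(h^2-h^1),\qquad \dot D\ge-\kappa D^+-\bar r(h^2-h^1).
\]
Whenever $D<R$ we have $D^+\le R$, and so $\dot D\ge\dot R$. Thus $D\ge R$ persists. At the next shock time $s$, it follows that $\ell(s,m^1_{s-})+h^1_s\le\ell(s,m^2_{s-})+h^2_s$. That shock is therefore common or extra. A common shock changes neither $D$ nor $R$, and an extra shock of size $r$ increases both by $r$.
\end{proof}

\begin{theorem}\label{Thm:Suf}
Under (I) or (II), every monotone game is uniquely solvable. In case (II), the horizon is the one appearing in \eqref{Eq:H}.
\end{theorem}

\begin{proof}
Let $(\mm,\yy)$ be given by Proposition \ref{Prop:Ex} for $\ra=a$. Let $(m,Y,\eta)$ be any solution of \eqref{Eq:S}, on any set-up, and put $m^*_t:=\mm(t,\eta_t)$ and $Y_t^*:=\yy(t,\eta_t)$. We first prove that, for each $t$,
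\begin{equation}\label{Eq:Sign}
(m_t-m^*_t)(Y_t-Y^*_t)\ge0\qquad\text{a.s.}
\end{equation}

By (P2), we may assume that $\eta$ is generated through $J$ by a Poisson measure $\Pi$. Construct a second process $\eta'$, shock by shock, as follows. It coincides with $\eta$ up to time $t$. Afterwards it is generated by $\Pi$, with $J$ evaluated at $\mm(s,\eta'_{s-})$ and $h(s,\eta'_{s-})$. By (P1) it does not explode. By (P1) and \eqref{Eq:m}--\eqref{Eq:y}, the processes $m'_s:=\mm(s,\eta'_s)$ and $Y'_s:=\yy(s,\eta'_s)$ satisfy \eqref{Eq:S} on $[t,T]$ in the extended filtration, starting from $(m^*_t,Y^*_t)$.

Label $(m,Y)$ and $(m',Y')$ by $1$ and $2$, in either order, and set
\[
B:=\{m^1_t\le m^2_t,\ Y^1_t>Y^2_t\},\qquad \tau:=\inf\{s\ge t:Y^1_s\le Y^2_s\}\wedge T.
\]
On $B$ we have $a(Y^1)\le a(Y^2)$ before $\tau$, so Lemma \ref{Lem:Order} gives $m^1\le m^2$ on $[t,\tau]$. Also $Y^1_\tau\le Y^2_\tau$ on $B$. This follows from right-continuity if $\tau<T$, and from the monotonicity of $G$ if $\tau=T$. Optional stopping and the monotonicity of $F$ yield
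\[
\EE\big[\mathbf 1_B(Y^1_t-Y^2_t)\big]=\EE\Big[\mathbf 1_B\Big(Y^1_\tau-Y^2_\tau+\int_t^\tau\{F(m^1_s)-F(m^2_s)\}ds\Big)\Big]\le0 .
\]
Hence $\PP[B]=0$ for both labellings, which proves \eqref{Eq:Sign}.

The processes $m$ and $m^*$ have the same shocks and the same memory term. Their difference is absolutely continuous and, since $a$ is nonincreasing, \eqref{Eq:Sign} gives
\[
\frac d{dt}(m_t-m^*_t)^2\le2\Lip(b)\,(m_t-m_t^*)^2\qquad d\PP\otimes dt\text{-a.e.}
\]
Thus $m=m^*$, that is, $\mu_t=\rho_t+\mm(t,\eta_t)$. The kernel of $\eta$ is then the one that defines $\PP_{0,\emptyset}$. By (P1), $(\mu,\eta)$ has the same law as in the strong MFE of Proposition \ref{Prop:Ex}.
\end{proof}

\section{Solution to the uniqueness problem}\label{Sec:Sol}

The two sets of conditions coincide, which answers the question of the Introduction for the games \eqref{Eq:X}--\eqref{Eq:J}.

\begin{theorem}\label{Thm:Main}
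Let the noise satisfy Assumptions \ref{Ass}.

\smallskip\noindent
\textbf{(a) Noise without memory.} Suppose that $\psi=0$. Every monotone game, on every horizon, is uniquely solvable if and only if \eqref{Eq:M} holds. Condition \eqref{Eq:M} remains necessary when $\psi\ne0$.

\smallskip\noindent
\textbf{(b) Noise with memory.} Suppose that $Q$ is carried by $(0,\infty)$, and fix $T,L>0$. Every monotone game of horizon $T$ is uniquely solvable for every $\lambda\in\Cc_L$ if and only if \eqref{Eq:H} holds.

\smallskip\noindent
In both parts, failure of the condition is witnessed by two distinct strong MFE of a game with a compact action set.
\end{theorem}

\begin{proof}
Sufficiency is Theorem \ref{Thm:Suf}. Necessity is Theorem \ref{Thm:NecM} for (a) and Theorem \ref{Thm:NecH} for (b).
\end{proof}

\begin{remark}
Part (a) is a criterion for each individual intensity. Part (b) is sharp for the class $\Cc_L$, and we do not claim that every member of the class loses uniqueness when \eqref{Eq:H} fails.
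\end{remark}

\begin{remark}
The threshold \eqref{Eq:H} is caused by compensation. If $\tilde\eta$ is replaced by $\eta$ in \eqref{Eq:X}, the terms containing $b$ and $\bar r$ disappear from \eqref{Eq:S} and from the proof of Lemma \ref{Lem:Order}. For positive marks and $\lambda\in\Cc_L$, the same proof then gives uniqueness for every $\psi$ and $T$.
\end{remark}

\section{Examples and applications}\label{Sec:Ex}

\subsection{The criteria for particular noises}

In these examples $\lambda$ and $\psi$ do not depend on $r$.

\subsubsection*{Jumps of a fixed size} If $Q=\delta_\gamma$, then \eqref{Eq:M} says that $\delta\mapsto\lambda(\nu+\delta\gamma)$ is nondecreasing for every $\nu$. The linear-quadratic example of \cite[Sec.~6.1]{HR} uses, besides a memory term, an intensity of the form
\[
\lambda(\nu)=\lambda_0+\lambda_1\int\min\{x^2,R^2\}\,\nu(dx),\qquad \lambda_0,\lambda_1,R>0.
\]
This is not monotone along the translates of a Dirac mass. By Theorem \ref{Thm:NecM}, that noise produces two strong equilibria in some monotone game, whatever the bounded memory kernel and the size $\gamma\neq0$. The particular game solved in \cite{HR} has no price terms, and is not one of these.

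\subsubsection*{Two-sided jumps} Let $Q$ have density proportional to $e^{-\theta_+r}$ on $(0,\infty)$ and to $e^{\theta_-r}$ on $(-\infty,0)$, with both sides charged. Then \eqref{Eq:M} reads
\[
e^{-\theta_+\delta}\lambda(\nu)\le\lambda(\nu+\delta)\le e^{\theta_-\delta}\lambda(\nu)\qquad\text{for all }\nu\text{ and }\delta>0.
\]
If instead $Q$ is uniform on $\{-1,1\}$, then \eqref{Eq:M} holds only when $\lambda$ is translation invariant.

\subsubsection*{The critical horizon} For $Q=\delta_\gamma$ with $\gamma>0$, condition \eqref{Eq:H} becomes $\int_0^Te^{\gamma Ls}\psi(s)\,ds\le1$. This has three consequences for the class $\Cc_L$.
\begin{itemize}
\item If $\psi(s)=\psi_0e^{-\beta s}$ with $\psi_0,\beta>0$, uniqueness holds on all horizons exactly when $\psi_0+\gamma L\le\beta$.
\item If $\psi$ has no finite exponential moment, as for a power law, uniqueness fails on long horizons for every $L>0$. This happens however small the branching ratio $\int_0^\infty\psi$ is.
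\item If $\int_0^T\psi\ge1$, uniqueness fails on $[0,T]$ for every $L>0$.
\end{itemize}

\subsection{Linear-quadratic and convex pairwise interactions}

The positive results extend to some costs that are nonlinear in the state. The choice $w(x)=f_1x^2/2$ below gives the term $\frac{f_1}2(x-m(\mu_t))^2$ of \cite[Sec.~6.1]{HR}, up to a quantity that the player does not control.

\begin{proposition}
Let $A=\RR$. Add $(w*\mu_t)(X_t)$ to the running cost and $(w_T*\mu_T)(X_T)$ to the terminal cost, where $w,w_T$ are even convex functions with Lipschitz derivatives. Then a strong MFE exists, and Theorem \ref{Thm:Suf} remains valid.
\end{proposition}

\begin{proof}
By convexity, a control is optimal if and only if $\alpha=-Y-V$, where $Y$ is as in \eqref{Eq:S} and
\[
V_t:=\EE\Big[(w_T'*\mu_T)(X_T)+\int_t^T(w'*\mu_s)(X_s)\,ds\ \Big|\ \Ff_t\Big].
\]
In equilibrium $\EE[V_t\mid\Gg_t]=0$, because $w'$ and $w_T'$ are odd. Consequently $\xi:=X-m$ solves the closed system
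\begin{equation}\label{Eq:Cent}
\begin{aligned}
\xi_t&=X_0-m_0-\int_0^tV_s\,ds+\sigma W_t,\\
V_t&=\EE\Big[H_T^{w_T}(\xi)+\int_t^TH^w_s(\xi)\,ds\ \Big|\ \Ff_t\Big],
\end{aligned}
\end{equation}
where $H^w_s(\xi):=(w'*\Ll(\xi_s\mid\Gg_s))(\xi_s)$.

This system has a solution $(\xi^*,V^*)$ adapted to $(X_0,W)$. To see this, minimize over such controls $V$ the continuous, strictly convex and coercive functional
\[
\tfrac12\EE\Big[\int_0^T\{V_t^2+w(\xi_t-\tilde\xi_t)\}dt+w_T(\xi_T-\tilde\xi_T)\Big],
\]
where $\tilde\xi$ is an independent copy of $\xi$. Its first-order condition is \eqref{Eq:Cent}.

For any other solution, write $\delta$ for the difference with $(\xi^*,V^*)$. Using copies that are conditionally independent given $\Gg_s$, we have
\[
\EE[\delta H^w_s\,\delta\xi_s]=\tfrac12\EE\big[\big(w'(\xi_s-\tilde\xi_s)-w'(\xi^*_s-\tilde\xi^*_s)\big)(\delta\xi_s-\delta\tilde\xi_s)\big]\ge0,
\]
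and likewise for $w_T$. Fubini's theorem gives
\[
\EE\int_0^T|\delta V_t|^2dt=-\EE\Big[\delta H_T^{w_T}\delta\xi_T+\int_0^T\delta H^w_s\,\delta\xi_s\,ds\Big]\le0.
\]
Thus $\xi=\xi^*$ in every equilibrium. Conversely, $X=m+\xi^*$ gives an equilibrium whenever $m$ solves \eqref{Eq:S} with $\rho_t:=\Ll(\xi^*_t)$. Lemma \ref{Lem:Red} therefore holds with this $\rho$ and with $\alpha=-Y-V^*$. The proofs of Proposition \ref{Prop:Ex} and Theorem \ref{Thm:Suf} use only that $\rho$ is deterministic and continuous.
\end{proof}

\subsection{Higher dimensions}

Finally, let the states lie in $\RR^d$, $d\ge2$, with shocks of a fixed size $\gamma\in\RR^d\setminus\{0\}$. The intensity is $\lambda(\mu_{t-})+h_t$, with $\lambda$ Lipschitz and valued in $[0,\Lambda]$, and with $\psi$ bounded. The products in \eqref{Eq:J} are now inner products. In this setting, no direction of dependence on the position of the population is safe.

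\begin{proposition}
Suppose that $\lambda$ is not translation invariant. For every sufficiently small $T$ there is a game with two distinct strong MFE, in which $A$ is compact and convex and $F,G$ are bounded Lipschitz gradients of convex functions.
\end{proposition}

\begin{proof}
Choose $\nu$ and $v$ with $\lambda(\nu+v)<\lambda(\nu)$. Since $d\ge2$ and $\lambda$ is continuous, we may take $v$ not collinear with $\gamma$. Put $\phi(u):=\lambda(\nu+uv)$. Moving $\nu$ to the last maximizer on the segment and shortening $v$, we may assume that $\phi<\phi(0)$ on $(0,1]$. Define $\epsilon_0$ and $c$ by \eqref{Eq:c} with $\delta=1$.

Choose $e\in\RR^d$ with $e\cdot v=1$ and $e\cdot\gamma=4$. Let $g$ be smooth and nondecreasing, equal to $0$ on $(-\infty,1]$ and to $1$ on $[2,\infty)$. Take $\nu_0=\nu$ and
\[
A=\{av:0\le a\le1/T\},\qquad F\equiv-kc\,e,\qquad G(x)=k\,g(e\cdot(x-m_0))\,e.
\]
Lemma \ref{Lem:Red} holds in $\RR^d$ with the same proof. The optimal control is $a_tv$, where $a_t$ is the projection of $-v\cdot Y_t/|v|^2$ onto $[0,1/T]$.

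Let $T(\Lambda+\|\psi\|)\le1/2$. Whatever the control, $e\cdot(m_T-m_0)\le1$ when $N_T=0$, whereas for $N_T\ge1$
\[
e\cdot(m_T-m_0)\ge4(N_T-T\Lambda-T\|\psi\|N_T)\ge2 .
\]
Hence $v\cdot Y_t=k\{\PP[N_T\ge1\mid\Gg_t]-c(T-t)\}$. Since $cT<1$, the optimal control vanishes after the first shock. Given a deterministic control $a$ before that shock, with $u_s=\int_0^sa$, we have before the shock
\[
\frac{v\cdot Y_t}k=1-e^{-\int_t^T\lambda(\mu_s)ds}-c(T-t)=\int_t^T(\phi(u_s)-c)\,ds+O\big(\sqrt T(T-t)\big).
\]
For small $T$, the choice $a\equiv0$ is therefore an equilibrium.

Now consider the closed convex set of continuous functions $a:[0,T]\to[0,1/T]$ that equal $1/T$ on $[0,T/2]$. As in Theorem \ref{Thm:NecM}, each of them gives $v\cdot Y_t\le-kT\epsilon_0/8$ for $t\le T/2$. For large $k$, the best-response map thus sends this set into an equi-Lipschitz subset of itself. The map is continuous, and Schauder's theorem gives a second strong MFE.
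\end{proof}

\end{document}
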